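\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\bU}{\mathbf U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\begin{center}
{\bf The Gardner capacity of continuous spins:\\
how many random points can be local minima of a polynomial}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\smallskip

Fix $P\ge4$ and draw $\alpha N^{P-1}/P!$ independent uniform patterns from the
sphere in $\R^N$. We prove that, with probability tending to one as
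$N\to\infty$, a nonconstant spherical Hamiltonian of degree at most $P$ with a
local minimum at every pattern exists if $\alpha<P/(5P-4)$ and does not exist if
$\alpha>P/(5P-4)$. Below this threshold we find the optimal stability and show
that a pseudo-inverse learning rule attains it asymptotically.

\bigskip

Hamiltonians with $P$-spin couplings have served as memories in two ways.
Sourlas placed a binary message in the ground state of Derrida's model
\cite{DS}. In Hopfield networks many binary patterns are kept as local minima,
and with $P$-spin couplings their number can be of order $N^{P-1}$ \cite{Hop}.
Gardner \cite{Gar} asked how many patterns can be stored when the couplings are
chosen in the best possible way. Saakian \cite{Saa} moved the coding problem to
the spherical model of Crisanti and Sommers \cite{CS} and found, by replicas, the
noise that one continuous message tolerates at large $P$. He closed by proposing
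Hopfield and Gardner models with such spins. Here we solve the Gardner problem
for every fixed $P\ge4$.

Let $S$ be the unit sphere of $\R^N$, so that the spins are $\sqrt N x_i$ with
$x\in S$. Let $\xi_1,\dots,\xi_M$ be independent uniform points of $S$, where
\begin{equation}\label{load}
M\,P!/N^{P-1}\longrightarrow\alpha\in(0,\infty).
\end{equation}
Thus $\alpha$ counts the stored real numbers per coupling. A polynomial $h$ of
degree at most $P$ \emph{stores} the patterns if its restriction to $S$ is
nonconstant and has a local minimum, possibly degenerate, at every $\xi_\mu$. Its
\emph{stability} is
\begin{equation}\label{stab}
\kappa(h)=\frac{\min_\mu\lambda_{\min}\big(\Hess_S h(\xi_\mu)\big)}
{\sqrt{N\Var_S h}} .
\end{equation}
The denominator tends to one for the energy per spin of the usual $P$-spin glass.
For which $\alpha$ does a storing polynomial exist, and how stable can it be?

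The answer involves the threshold energy of the spin glass, at which critical
points become marginally stable \cite{ABC}. We shall show that the capacity is
\begin{equation}\label{cap}
\alpha_c=\frac1{1+E_\infty^2}=\frac{P}{5P-4},\qquad
E_\infty=2\sqrt{\frac{P-1}{P}} .
\end{equation}
This value can be guessed by treating the constraints as independently rotated
cones \cite{ALMT}: a pattern uses $N$ dimensions to cancel the gradient and
$NE_\infty^2$ more to reach the threshold energy. The guess is not a proof, since
all the constraints of one pattern, about $N^2/2$ of them, depend on only $N$
random numbers.

We know of no earlier sharp threshold for this problem. The spherical Hopfield
model \cite{Bol} and the exponential memories of \cite{LM} use prescribed learning
rules. The Alexander--Hirschowitz theorem \cite{AH} allows one to prescribe values
and gradients up to $\alpha=1$, but gives no information on the sign of the
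Hessian. The closest constructions are the dual certificates for third order
tensor decomposition. They make $N^{17/16}$ \cite{Li} and $N^{3/2}$ \cite{KP}
random points, up to logarithms, global extrema of a trilinear form. The closest
sharp result is the threshold for fitting an ellipsoid to random points
\cite{Ell}. That problem has one semidefinite constraint, while ours has one for
every pattern.

We first build a Hamiltonian by the pseudo-inverse rule \cite{PI}, in the minimal
energy form of \cite{Li}, and bound the spectral edge of its Hessians. We then use
the same Hamiltonian to build an exact obstruction to all others. The theorem is
assembled at the end.

\medskip
Until then we assume $0<\alpha<1$ and put $\omega=\sqrt{\alpha/(1-\alpha)}$.
Integrals are over the uniform probability measure on $S$, and $\av$ is an average
over patterns. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the
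operator, Frobenius and nuclear norms. The constants $c,C$ do not depend on $N$,
and $\Lambda$ is a fixed power of $\log N$. All three may change from line to
line. An event is \emph{overwhelming} (holds w.o.p.) if it fails with probability
smaller than every power of $N$. We write $X\prec\delta$ if $|X|\le\Lambda\delta$
w.o.p. Such estimates will be uniform in their indices, so polynomially many of
them hold together.

We use four standard facts.
\begin{itemize}
\item[(H)] A polynomial map $p$ of bounded degree from $S$ to a Hilbert space
satisfies $\|p\|_{L^q}\le q^C\|p\|_{L^2}$ for $q\ge2$ \cite{Bec}. Hence
$|p(x)|\prec\|p\|_{L^2}$ for uniform $x$, and $\|p\|_{L^2}\le C\|p\|_{L^1}$.
\item[(C)] If $X_i\succeq0$ are polynomially many independent matrices of
polynomial size, and $\|X_i\|\le R$ w.o.p., then
$\|\sum X_i\|\le6\|\sum\E X_i\|+R\log^2N$ w.o.p. \cite{Tro}.
\item[(F)] A rectangular matrix martingale of polynomial size, with increments
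bounded by $R$ and both predictable variations bounded by $v$, has norm
$\prec\sqrt v+R$ \cite{Tro}.
\item[(W)] If $Q$ is homogeneous of fixed degree $d$ and $\gamma$ is a standard
Gaussian vector, then $\int Q=(1+O(1/N))N^{-d/2}\E Q(\gamma)$ and
$\Var_SQ\le N^{-d}\Var Q(\gamma)$. This follows from the independence of
$|\gamma|$ and $\gamma/|\gamma|$, and lets us use Wick's formula.
\end{itemize}

\begin{lemma}\label{conc}
Let $F$ be a matrix function of at most $M$ independent variables, and let $F_\nu$
not depend on variable $\nu$. Assume that sizes and norms are polynomially
bounded. Let $\E^\nu$ integrate variable $\nu$ alone. Suppose that
$F-F_\nu=Z_\nu$ w.o.p., where surely
\[
\|Z_\nu\|\le R,\qquad \|\E^\nu Z_\nu Z_\nu^T\|\le v/M,\qquad
\|\E^\nu Z_\nu^TZ_\nu\|\le v/M,
\]
and $R\ge N^{-C}$. Then $\|F-\E F\|\prec\sqrt v+R$.
\end{lemma}

\begin{proof}
Let $\E_\nu$ condition on the first $\nu$ variables. Then
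$F-\E F=\sum_\nu(\E_\nu-\E_{\nu-1})(F-F_\nu)$. Replacing $F-F_\nu$ by $Z_\nu$
makes an error whose expected norm is smaller than every power of $N$. By Jensen's
inequality the new martingale has predictable variations at most $v$. Apply (F).
\end{proof}

In applications $Z_\nu$ is $F-F_\nu$ times the indicator of an overwhelming event
on which the quoted estimates hold. We leave this indicator implicit. Viewing $F$
as a column vector gives bounds in Frobenius norm.

\medskip
We now define the learning rule. Let $\cH_l$ be the space of homogeneous harmonic
polynomials of degree $l$. Put $\cH=\cH_P$ and $D=\dim\cH\sim N^P/P!$, so that
$MN/D\to\alpha$. For functions on $S$ set
\[
\ip fg=D\int fg,\qquad s(g)^2=N\int g^2=\frac ND\|g\|^2 .
\]
The spaces $\cH_l$ are mutually orthogonal irreducible representations of $O(N)$,
and $\int|\nabla g|^2=l(2l+N-2)\int g^2$ on $\cH_l$. By Schur's lemma, a symmetric
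random operator on $\cH$ with rotation invariant law has a scalar mean. A random
element of $\cH_l$, $l\ge1$, with invariant law has mean zero.

Put $\chi=P(P+N-2)/(N-1)$. For $x\in S$ and $f\in\cH$ define
\begin{equation}\label{UV}
U_x^Tf=\frac{\ip x{\nabla f(x)}}P\,x+\frac{\nabla_Sf(x)}{\sqrt\chi},\qquad
\Hess_Sf(x)=c_NV_x^Tf-\chi f(x)I .
\end{equation}
The first term of $U_x^Tf$ is $f(x)x$, and $V_x^Tf$ is a traceless symmetric
matrix on $x^\perp$. Apply Schur's lemma to the stabilizer of $x$ and take traces.
This shows that $U_x$ and $V_x$ are isometries into $\cH$ with orthogonal ranges,
for a constant $c_N>0$ with $c_N^2\to2P(P-1)$. Put $\Pi_x=U_xU_x^T$ and
$\phi_x=U_xx$. Then
\begin{equation}\label{iso}
\int\phi_x=0,\quad \int\phi_x\phi_x^T=\frac ID,\quad
\int\Pi_x=\frac ND I,\quad \int V_xV_x^T\preceq\frac{N^2}DI .
\end{equation}

A subscript $\mu$ will stand for $\xi_\mu$. For $k\le M$ patterns let
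$\bU=(U_1,\dots,U_k)$, $G=\bU^T\bU$ and $\theta_k=1-kN/D$. Let $T$ be the
projection onto $\ker\bU^T$. The rule is
\begin{equation}\label{rule}
f=\sum_\mu U_\mu y_\mu,\qquad (y_\mu)_\mu=G^{-1}(\xi_\mu)_\mu .
\end{equation}
This is the element of $\cH$ of least norm with $f(\xi_\mu)=1$ and
$\nabla_Sf(\xi_\mu)=0$ for all $\mu$. The Hamiltonian will be $-f$. If
$\lambda_{\min}(G)<1/N$ we set $y=0$, so that all quantities are polynomially
bounded. A prime denotes the same object with pattern $\nu$ left out, and
$W=U_\nu^TT'U_\nu$.

\begin{lemma}\label{gram}
Uniformly in $k\le M$, we have $\|G\|+\|G^{-1}\|\prec1$. For a fixed isometry
$J:\R^n\to\cH$ with $n\le N^2$,
\begin{equation}\label{local}
\|J^TTJ-\theta_kI\|\prec\sqrt{n/M}.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\|G\|=\|\sum\Pi_\mu\|$ follows from (C). Put $\ell=\log^2N$,
$\eta=\ell^{-3}$ and $T_\eta=\eta(\bU\bU^T+\eta)^{-1}$. Woodbury's formula gives
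\[
J^T(T_\eta-T_\eta')J=-B^T(\eta+U_\nu^TT'_\eta U_\nu)^{-1}B,\qquad
B=U_\nu^TT'_\eta J .
\]
By \eqref{iso} and (H), $\E^\nu B^TB\preceq(N/D)I$ and $\|B\|_F^2\prec n/M$.
Lemma \ref{conc} therefore proves \eqref{local} for $T_\eta$, with $\theta_k$
replaced by $\E\tr T_\eta/D\ge\theta_k$.

Divide the patterns into $K=\lceil\ell^2\rceil$ groups of size at most $M/K+1$.
Fix a group $\mathcal I$, and let $T_*$ be the operator $T_\eta$ of the patterns
outside it. By the Schur complement formula, the diagonal block of $(G+\eta)^{-1}$
at $\mathcal I$ is $(\eta+\bU_{\mathcal I}^TT_*\bU_{\mathcal I})^{-1}$. We have
just shown that $U_\mu^TT_*U_\mu\succeq(1-\alpha-o(1))I$ w.o.p. for
$\mu\in\mathcal I$.

To bound the off-diagonal blocks, split $\mathcal I=A\sqcup A^c$. By (H),
$\|U_\mu^TT_*U_\nu\|^2\prec N/M$ for distinct $\mu,\nu\in\mathcal I$. For
$\nu\in A^c$, apply (C) to the sum over $\mu\in A$ to get
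$\|\bU_A^TT_*U_\nu\|^2\le C/K$. Now apply (C) to the sum over $\nu\in A^c$, using
$\|\bU_A\|^2\le2\ell$. This gives
\[
\|\bU_A^TT_*\bU_{A^c}\|^2\le C\ell/K=o(1)\qquad\text{w.o.p.}
\]
The off-diagonal part of $\bU_{\mathcal I}^TT_*\bU_{\mathcal I}$ is four times the
average of these blocks over all $A\subset\mathcal I$. Their norms are surely at
most $M$, so by Markov's inequality the exceptional sets $A$ contribute $o(1)$
w.o.p.

Each of the $K$ diagonal blocks of the positive matrix $(G+\eta)^{-1}$ thus has
norm at most $C$. Its own norm is then at most $CK$, and
$\lambda_{\min}(G)\ge c/K-\eta\ge c/(2K)$.

Finally, $T-T'=-T'U_\nu W^{-1}U_\nu^TT'$, and $W^{-1}$ is a diagonal block of
$G^{-1}$. The first paragraph now applies to $T$ itself.
\end{proof}

It follows that $\|f\|^2\prec M$, and by (H) that $|U_\nu^Tf'|\prec1$. The
interpolation conditions give, w.o.p.,
\begin{equation}\label{step}
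f-f'=T'U_\nu y_\nu,\qquad
y_\nu=W^{-1}(\xi_\nu-U_\nu^Tf')=\frac{\xi_\nu-U_\nu^Tf'}{\theta_{k-1}}+\zeta_\nu ,
\end{equation}
where $|y_\nu|\prec1$ and $|\zeta_\nu|\prec\sqrt{N/M}$ by \eqref{local}.

Write $f_k,T_k$ for the objects built from the first $k$ patterns, and let
$e_k=\E s(f_k)^2$. The increment in \eqref{step} is orthogonal to $f'$, and its
squared norm is $y_\nu^TWy_\nu$. Therefore
\begin{equation}\label{rec}
e_{k+1}-e_k=(1+o(1))\frac{N(1+e_k)}{D\theta_k},\qquad
1+e_k=\frac{1+o(1)}{\theta_k},\qquad e_M\to\omega^2 .
\end{equation}

Next we show that the couplings of $f$ resemble those of a spin glass. Write
$f(x)=\ip{\mathbf f}{x^{\otimes P}}$ with $\mathbf f$ symmetric and traceless, so
that $\|\mathbf f\|_F=(1+O(1/N))\|f\|$. Let $F_r$ be $\mathbf f$ arranged as an
$N^r\times N^{P-r}$ matrix, and let $R_r=F_rF_r^T$.

\begin{lemma}\label{flat}
The following hold uniformly in $k\le M$.
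\begin{itemize}
\item[(a)] $\|F_r\|^2\prec N^{P-3}$ for $2\le r\le P-2$, and
$\|R_r-\E R_r\|_F^2\prec N^{r-1}M$ for $1\le r\le P$.
\item[(b)] W.o.p., $\Var_x\ip a{\Pi_xf}\le\Lambda\|a\|^2/D$ for all $a\in\cH$.
\item[(c)] The operator $\Gamma=\int(\phi_x-\Pi_xf)(\phi_x-\Pi_xf)^T$ satisfies
\[
\Gamma=\frac{1+e_k}DI+\cE_1+\cE_2,\qquad
\|\cE_1\|\prec\frac1{D\sqrt N},\qquad \|\cE_2\|_F\prec\frac ND .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $Z=f-f'$, so that $\|Z\|\prec1$. Suppose that for some $L\ge1$
\begin{equation}\label{L}
\E^\nu\ip aZ^2\le\Lambda L\|a\|^2/D\qquad\text{for all }a\in\cH .
\end{equation}
Apply Lemma \ref{conc} to $F_r$, whose mean is zero, with
$v=\Lambda LMN^{\max(r,P-r)}/D$ and $R=\Lambda$. Apply it also to $R_r$, viewed as
a vector. The increment of $R_r$ is $Z_rF_r'^T+F_r'Z_r^T+Z_rZ_r^T$, where $Z_r$ is
the matrix of $Z$. Its Frobenius norm is $\prec\sqrt M$, and
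$\E^\nu\|Z_rF_r'^T\|_F^2\le\Lambda LN^rM/D$. We obtain
\begin{equation}\label{boot}
\|F_r\|^2\prec LN^{P-3}\quad(2\le r\le P-2),\qquad
\|R_r-\E R_r\|_F^2\prec LN^{r-1}M .
\end{equation}

Since $|\ip aZ|\le|U_\nu^TT'a|\,|y_\nu|$, the bound \eqref{L} holds with $L=N$.
The matrix $\E R_1$ is scalar, so $\|R_1\|\prec M/N+\sqrt{NM}\le CN^{P-2}$. Here we
used $P\ge4$. Hence $\|F_r\|^2\prec N^{P-2}$ for all $1\le r\le P-1$. Now
\begin{equation}\label{Pi}
\ip a{\Pi_xf}=\chi^{-1}\ip{\nabla a(x)}{\nabla f(x)}+(1-P^2/\chi)\,a(x)f(x).
\end{equation}
By (H), the last term has mean square $\prec\|a\|^2/(ND)$. At a Gaussian point,
$\partial_ia$ and $\partial_if$ lie in the Wiener chaos of order $P-1$, because
they are harmonic. By the product formula, the nonconstant chaoses of
$\ip{\nabla a}{\nabla f}$ are given by the contractions of $\mathbf a$ and
$\mathbf f$ in $r$ indices, $1\le r\le P-1$. Each has norm at most
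$\|\mathbf a\|_F\|F_r\|$. By (W), the variance on $S$ is at most
$\Lambda N^{2-2P}N^{P-2}\|a\|^2$. This proves (b).

By \eqref{step}, $Z=\theta_{k-1}^{-1}T'(\phi_\nu-\Pi_\nu f')+T'U_\nu\zeta_\nu$. The
first term has $\E^\nu$-mean zero, by \eqref{iso} and $T'f'=0$, and (b) for $f'$
bounds its covariance by $\Lambda/D$. The second term has second moment operator
at most $\Lambda(N/M)(N/D)\le\Lambda/D$. So \eqref{L} holds with $L=1$, and
\eqref{boot} becomes (a).

For (c), expand $\ip a{\Gamma b}$ by \eqref{Pi} and Wick's formula. No tensor is
contracted with itself, since all are traceless. The part independent of $f$ is
$\ip ab/D$.

Let $\cE_1$ be the part linear in $f$. It vanishes for odd $P$. For even $P$, any
two of $\mathbf a,\mathbf b,\mathbf f$ share $P/2$ indices, and the coefficient is
$O(N^{1-3P/2})$. Thus
$\|\cE_1\|\le CN^{1-3P/2}\|F_{P/2}\|\prec N^{-P-1/2}$.

The quadratic part has mean $e_kI/D$. Let $\cE_2$ be its deviation from the mean.
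It is a sum of boundedly many contractions with coefficients $O(N^{2-2P})$. If the
two copies of $\mathbf f$ share $P-r$ indices, so do $\mathbf a$ and $\mathbf b$.
The corresponding operator is a compression of a rearrangement of $R_r-\E R_r$,
tensored with the identity on $P-r$ indices. For $r\ge1$ its contribution to
$\|\cE_2\|_F^2$ is
\[
\prec N^{4-4P}\,N^{P-r}\,N^{r-1}M\le CN^2/D^2 .
\]
The case $r=0$ arises only from the product of the last terms of \eqref{Pi}, whose
coefficient is $O(N^{-2P})$. It obeys the same bound, since
$|\tr(R_1-\E R_1)|^2\prec NM$.
\end{proof}

For $k=M$ put $\rho^2=\|\mathbf f\|_F^2/N$. By (a) and \eqref{rec}, we have
$s(f)=\omega+o(1)$ w.o.p., and
\begin{equation}\label{pseudo}
\|\rho^{-2}R_1-I\|\prec N^{-1/2},\qquad
\|F_r\|/\rho\prec N^{-1/2}\quad(2\le r\le P-2).
\end{equation}

We can now bound the Hessians. The point is that $f_k$ is almost a martingale in
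$k$, so Lindeberg's replacement method \cite{Lin} applies.

\begin{lemma}\label{edge}
For $k=M$ and every $\varepsilon>0$, w.o.p. all the matrices $V_\mu^Tf$ have
operator norm at most $\sqrt2\,\omega+\varepsilon$.
\end{lemma}

\begin{proof}
By \eqref{step}, and \eqref{local} with $J=(U_\nu,V_\nu)$, we have
$\|V_\nu^T(f-f')\|_F\prec N/\sqrt M$. So it is enough to bound $V_x^Tf$ at a
uniform point $x$ independent of the patterns. Replacing $M-1$ by $M$ does not
affect $\alpha$.

Put $\Delta_k=\theta_k^{-1}T_k(\phi_{k+1}-\Pi_{k+1}f_k)$. These are martingale
differences. W.o.p.,
\[
f=\sum_{k<M}\Delta_k+u,\qquad u=\sum_{k<M}T_kU_{k+1}\zeta_{k+1},
\]
where the $\zeta_{k+1}$ are adapted and are truncated at $\Lambda\sqrt{N/M}$. By
\eqref{iso} and Cauchy--Schwarz, the conditional mean of a term of $u$ has norm at
most $\Lambda\sqrt{N/M}\sqrt{N/D}$. Together with (F) this gives
$\|u\|\prec\sqrt N$. By (H),
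$\|V_x^Tu\|_F\prec N^{3/2}/\sqrt D\le CN^{-1/2}$.

Let $A_k=(\sqrt2/\omega)V_x^T\Delta_k$. Given $x$ and the past, its covariance is
$2(\omega\theta_k)^{-2}V_x^TT_k\Gamma T_kV_x$. We use Lemma \ref{flat}(c),
\eqref{local} for $V_x^TT_kV_x$, and (H) for $V_x^TT_k\cE_2$. They show that this
covariance equals
\begin{equation}\label{cov}
v_kI+\cE_3+\cE_4,\qquad v_k=\frac{2(1+e_k)}{\omega^2D\theta_k},\qquad
\|\cE_3\|\prec\frac1{D\sqrt N},\qquad \|\cE_4\|_F\prec\frac1D .
\end{equation}
By \eqref{rec}, $\sum v_k=(2+o(1))/N$. Let $B_k$ be independent centred Gaussian
traceless symmetric matrices on $x^\perp$, with covariance $v_kI$. On the
predictable event that the bounds in \eqref{cov} fail, replace $A_k$ by $B_k$.
W.o.p. no replacement is made.

Put $q=\lceil\log^2N\rceil$ and $\Phi(X)=1+\tr X^{2q}$. Fix a symmetric $X$ with
eigenvalues $t_i$ and eigenvectors $u_i$. We expand $\E\Phi(X+A)$ in powers of
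$A$, for $A=A_k$ (conditionally on $x$ and the past) and for $A=B_k$. The first
order vanishes.

The second order is $\sum_{ij}h_{ij}\E(u_i^TAu_j)^2$, where
$|h_{ij}|\le2q^2(t_i^{2q-2}+t_j^{2q-2})$. For fixed $i$, the matrices
$(u_iu_j^T+u_ju_i^T)/2$ are orthogonal and have Frobenius norm at most one. Hence
\[
\sum_j\big|\E(u_i^TA_ku_j)^2-\E(u_i^TB_ku_j)^2\big|
\le N\|\cE_3\|+\sqrt N\|\cE_4\|_F\le\frac{\Lambda}{M\sqrt N}.
\]
So the two second order terms differ by at most $\Lambda\Phi(X)/(M\sqrt N)$. The
same estimate gives $\|\E A^2\|\le C/M$ and $\E\|A\|_F^2\le CN/M$.

A third order term is $\tr(AX^aAX^cAX^b)$ with $a+b+c=2q-3$, and we may take $c$
to be the largest exponent. Split $X^c$ into two factors whose absolute values are
$|X|^{q-3/2-a}$ and $|X|^{q-3/2-b}$. Cauchy--Schwarz and the weighted
arithmetic-geometric mean inequality bound the term by
$\|A\|\tr(A^2|X|^{2q-3})$. By (H), or its Gaussian version, the expectation of
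this is at most $C\sqrt{N/M}\,\Phi(X)/M$.

The terms of order $j\ge4$ sum to at most
$\sum_{j=4}^{2q}(2q)^j\,\E\|A\|_F^j\,\Phi(X)\le\Lambda(N/M)^2\Phi(X)$, by
H\"older's inequality and (H).

Since $M\ge cN^3$, and $\Phi(X)\le\E\Phi(X+B_k)$ by convexity, we conclude that
\[
\E\Phi(X+A_k)\le\Big(1+\frac{\Lambda}{M\sqrt N}\Big)\E\Phi(X+B_k).
\]
Use this with $X=\sum_{j<k}A_j+\sum_{j>k}B_j$ for each $k$. It gives
$\E\Phi(\sum A_k)\le2\E\Phi(\sum B_k)$. The matrix $\sum B_k$ is a GOE matrix of
spectral edge $2+o(1)$ with its trace removed. By Gaussian concentration, the right
side is at most $CN(2+o(1))^{2q}$. Markov's inequality finishes the proof.
\end{proof}

By \eqref{UV} and Lemma \ref{edge}, with probability tending to one,
\begin{equation}\label{ach}
\Hess_S(-f)(\xi_\mu)\succeq\big(P(1-\omega E_\infty)-o(1)\big)I
\qquad\text{for all }\mu .
\end{equation}

\medskip
We turn to the upper bound. On $S$, every polynomial of degree at most $P$ agrees
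with a constant plus an element $g$ of $\cG=\cH_1\oplus\dots\oplus\cH_P$. The
Euclidean Hessian $\nabla^2g$ is traceless, and its entries are harmonic of degree
at most $P-2$. Put
\[
\lambda_\mu=\ip{\xi_\mu}{\nabla g(\xi_\mu)},\qquad
\cK=\{g\in\cG:\nabla_Sg(\xi_\mu)=0\text{ for all }\mu\}.
\]
If $g$ has a local maximum at $\xi_\mu$, then
$\nabla^2g(\xi_\mu)\preceq\lambda_\mu I$ on $\xi_\mu^\perp$. We will test this
inequality against a positive function of
\[
X(x)=\frac{\nabla^2f(x)}{s(f)\sqrt{P(P-1)}} .
\]
Let $m_j$ be the moments of the semicircle law on $[-2,2]$. The next proof uses
the ordering bound of Mingo and Speicher, together with ideas on melonic and
crossing diagrams from random tensor and matrix theory \cite{Dia}.

\begin{lemma}\label{diag}
Fix $j\ge0$. W.o.p., for all $g\in\cG$,
\begin{equation}\label{lin}
\frac1N\int\tr(X^j\nabla^2g)=
\frac{m_{j+1}\sqrt{P(P-1)}}{s(f)}\,N\!\int fg+O\big(\Lambda N^{-1/2}s(g)\big).
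\end{equation}
Also, $N^{-1}\tr X^j$ has mean $m_j+O(\Lambda N^{-1/2})$ and variance $O(1/N)$ on
$S$.
\end{lemma}

\begin{proof}
Only \eqref{pseudo} is used. We may take $j\ge1$ and $g\in\cH_l$ with
$2\le l\le P$. Let $\mathbf g$ be its tensor. Wick's formula gives a sum of
diagrams. Each has a cycle through $\mathbf g$ and $j$ copies of $\mathbf f$,
labelled $1,\dots,j$. The remaining indices are joined by chords, and there are no
loops. A diagram of value $d$ contributes
\[
(1+O(1/N))\,l(l-1)\,((P-2)!)^{-j/2}\rho^{-j}N^{-l/2}\,d .
\]
Note that $s(g)\asymp N^{(1-l)/2}\|\mathbf g\|_F$.

Contract the vertices one at a time, ending with $\mathbf g$. The first vertex has
Frobenius norm $\sqrt N\rho$. A vertex joined to the earlier ones by $r$ edges
multiplies the norm by at most $\|F_r\|$. Call the order admissible if always
$1\le r\le P-1$. It then gives $|d|\le C\sqrt N\rho^j\|\mathbf g\|_F$, a
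contribution $O(s(g))$. If some step has $2\le r\le P-2$, we gain a factor
$\Lambda N^{-1/2}$, and the diagram belongs to the error term. Growing an interval
of $\{1,\dots,j\}$ from any vertex is admissible, because each new vertex has one
earlier and one later neighbour on the cycle.

Suppose that vertices $a<b$ share between $1$ and $P-3$ chords. Then $b$ has
between $1$ and $P-3$ chords into one of the intervals $[a,b-1]$ and $[a+1,b-1]$.
Grow that interval first and add $b$ next. This gains the factor.

In the remaining diagrams, every copy of $\mathbf f$ sends all $P-2$ chords to a
single partner, which may be $\mathbf g$. If $a$ and $a+1$ are partners, they form
the matrix $R_1$. Replace it by $\rho^2I$, at an admissible error, and repeat.
Suppose that two copies of $\mathbf f$ are still partners when this process stops.
Take such a pair $a<b$ with $b-a$ minimal. Use the order $a,b,a+1,\dots,b-1$, and
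then grow the interval outwards. The inner vertices have partners outside $[a,b]$,
so this order is admissible. Vertex $b$ has $r=P-2\ge2$, and we gain the factor.

Otherwise the process ends with $\tr\mathbf g=0$ if $l=2$, or with
$\ip{\mathbf f}{\mathbf g}$ if $l=P$. The latter diagrams come from the $m_{j+1}$
noncrossing pairings of $j+1$ points, with $(P-2)!$ choices of chords for each
pair. Their total is $m_{j+1}$ times the value for $j=1$. That value follows from
$\int\tr(\nabla^2f\nabla^2g)=(1+O(1/N))P(P-1)N^2\int fg$. This proves \eqref{lin}.
Taking $g=f$ gives the means.

By (W), the variance is bounded through diagrams made of two cycles joined by at
least one chord. Traverse the first cycle so as to end at that chord, and the
second so as to start from it. This order is admissible and gives
$|d|\le CN\rho^{2j}$, against the normalization $N^2\rho^{2j}$.
\end{proof}

\begin{lemma}\label{pair}
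W.o.p. there are weights $w_\mu=1+o(1)$, uniformly in $\mu$, such that
\begin{equation}\label{fg}
N\int fg=\frac{\omega^2}P\av(w_\mu\lambda_\mu)+O\big(\Lambda N^{-1/2}s(g)\big)
\qquad\text{for all }g\in\cK .
\end{equation}
Moreover, $\av|\nabla^2g(\xi_\mu)\xi_\mu|\le\Lambda s(g)$ for all $g\in\cG$.
\end{lemma}

\begin{proof}
Define $\hat U_x^T$ on $\cH_1\oplus\dots\oplus\cH_{P-1}$ by the first formula of
\eqref{UV}. This space has dimension $O(D/N)$, and
$\int\hat U_x\hat U_x^T\preceq(CN/D)I$. So $\|\hat U_x\|_F^2\le C$, while
$\|\hat U_xx\|^2\le C/N$. Invariance under the stabilizer of $x$ then gives
$\|\hat U_x\|^2\le C/N$. By (C), $\|\hat\bU\|\prec1$. The last assertion follows
from this, from $\|\bU\|\prec1$, and from
$\nabla^2g(x)x=\sum_l(l-1)\nabla g_l(x)$, where $g_l$ is the component of $g$ in
$\cH_l$.

For $g\in\cK$ we have $U_\mu^Tg_P+\hat U_\mu^T(g-g_P)=\lambda_\mu\xi_\mu/P$. Hence
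\[
\ip fg=\frac1P\sum_\mu\ip{y_\mu}{\xi_\mu}\lambda_\mu-\ip{\hat f}g,\qquad
\hat f=\sum_\mu\hat U_\mu y_\mu .
\]
By \eqref{step} and $f'(\xi_\nu)\prec N^{-1/2}$, we have
$\ip{y_\nu}{\xi_\nu}=(1+o(1))/(1-\alpha)$. It remains to show that
$\|\hat f\|\prec\sqrt{M/N}$.

The mean of $\hat f$ is zero. By \eqref{step},
\[
\hat f-\hat f'=\hat U_\nu y_\nu-BU_\nu y_\nu,\qquad B=\hat\bU'G'^{-1}\bU'^T .
\]
Here $\|B\|\prec1$, and the rank of $B$ gives $\|B\|_F^2\prec D/N$. By
\eqref{step} and Lemma \ref{flat}(b), the second moment operator of $U_\nu y_\nu$
under $\E^\nu$ is at most $\Lambda(I/D+f'f'^T/M^2)$. Thus
$\E^\nu\|\hat f-\hat f'\|^2\le\Lambda/N$. Apply Lemma \ref{conc} with $R=\Lambda$.
\end{proof}

The errors in the last two lemmas are small relative to $s(g)$. To exclude even
degenerate minima we must remove them altogether. The first tool says that a
polynomial with this many random critical points cannot have Hessians of small
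nuclear norm.

\begin{lemma}\label{apr}
With probability tending to one,
\begin{equation}\label{apriori}
s(g)\le\Lambda\Big(\av|\lambda_\mu|+\frac1N\int\|\nabla^2g\|_1\Big)
\qquad\text{for all }g\in\cK ,
\end{equation}
and $\|p\|_{L^2}\le C\av|p(\xi_\mu)|$ for all harmonic $p$ of degree at most
$P-2$.
\end{lemma}

\begin{proof}
Let $\epsilon_\mu$ be independent uniform signs. For any class of functions,
symmetrization and contraction \cite{LT} give
\begin{equation}\label{sym}
\E\sup_p\Big|\av|p(\xi_\mu)|-\int|p|\Big|
\le4\,\E\sup_p\big|\av\,\epsilon_\mu p(\xi_\mu)\big| .
\end{equation}
For harmonic $p$ of degree at most $P-1$, write
$\av\,\epsilon_\mu p(\xi_\mu)=\int p(h_1+h_2)$, where $h_1\in\cH_{P-1}$ and $h_2$
is harmonic of degree at most $P-2$. Then $\E\int h_2^2\le CN^{P-2}/M\le C/N$. With
\eqref{sym} and (H), this proves the second assertion.

Let $\mathsf K$ be the reproducing kernel of $\cH_{P-1}$ in $L^2$, so that
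$h_1=\av\,\epsilon_\mu\mathsf K(\cdot,\xi_\mu)$. Fix $x$ and put
$B=\nabla_x^2\mathsf K(x,\xi)$ for uniform $\xi$. Summing over an orthonormal basis
gives $\E\|B\|_F^2\le CN^{P+1}$ and $\E|Bx|^2\le CN^P$. Invariance under the
stabilizer of $x$ then gives $\|\E B^2\|\le CN^P$. By (H) and Lemma \ref{conc},
$\|\nabla^2h_1(x)\|\prec\sqrt N$.

Now $\int ph_1$ is a constant of order $N^{-2}$ times
$\int\tr(\nabla^2p\nabla^2h_1)$. The part of $\nabla^2h_1$ where its norm exceeds
$\Lambda\sqrt N$ has expected $L^2$ norm smaller than every power of $N$. So the
right side of \eqref{sym} is at most $\Lambda$ on the class
\[
N^{-3/2}\int\|\nabla^2p\|_1+N^{-1/2}\|p\|_{L^2}\le1 .
\]
By Markov's inequality, homogeneity and (H), with probability tending to one
\begin{equation}\label{pbound}
\|p\|_{L^2}\le C\av|p(\xi_\mu)|+\Lambda N^{-3/2}\int\|\nabla^2p\|_1
\end{equation}
for all harmonic $p$ of degree at most $P-1$.

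Apply \eqref{pbound} to $p=\partial_vg$ with $g\in\cK$, and average over $v\in S$.
By (H), the left side averages to at least $cs(g)/\sqrt N$. Since
$p(\xi_\mu)=\lambda_\mu\ip v{\xi_\mu}$, the first term on the right averages to at
most $C\av|\lambda_\mu|/\sqrt N$.

In the last term, split $v$ into its components along $x$ and orthogonal to $x$.
For a uniform orthonormal pair $(x,u)$, the point $x\cos t+u\sin t$ is uniform on
$S$. The matrix $\nabla^2g$ at this point is a trigonometric polynomial in $t$ of
bounded degree, so its derivative at $t=0$ is its integral against a bounded
kernel. The tangential component therefore contributes at most
$C\int\|\nabla^2g\|_1$ to the average of $\int\|\partial_v\nabla^2g\|_1$. The radial
component contributes at most
\[
N^{-1/2}\sqrt N\int\Big\|\sum_l(l-2)\nabla^2g_l\Big\|_F\le C\sqrt N s(g).
\]
After multiplication by $\Lambda N^{-3/2}$ this is absorbed by the left side.
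\end{proof}

The second tool replaces an integral by a sum over new patterns, with no error.

\begin{lemma}\label{cub}
Let $Y$ be a fixed measurable function from $S$ to symmetric $N\times N$ matrices,
with $\|Y(x)\|\le R$. Let $z_1,\dots,z_n$ be independent uniform points, with
$cM\le n\le M$. W.o.p. there are symmetric $Y_j$ such that
$\|Y_j-Y(z_j)\|\le\Lambda R/\sqrt N$ and
\[
\frac1n\sum_j\tr\big(Y_j\nabla^2g(z_j)\big)=\int\tr(Y\nabla^2g)
\qquad\text{for all }g\in\cG .
\]
\end{lemma}

\begin{proof}
Take $R=1$. Let $p(x)\in\R^d$ list an $L^2$-orthonormal basis of the harmonic
polynomials of degree at most $P-2$. Then $|p(x)|^2=d$ and $d/n\le C/N$. Put
$p_j=p(z_j)$ and
\[
\Sigma=\frac1n\sum_jp_jp_j^T,\qquad
B(u)=\frac1n\sum_j\Big(\ip u{p_j}Y(z_j)-\int\ip up\,Y\Big).
\]
Lemma \ref{conc} gives $\|\Sigma-I\|\prec N^{-1/2}$. It also bounds the Frobenius
norm of the linear map $B$ by $\Lambda\sqrt{dN/n}\le\Lambda$. Define
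$Y_j=Y(z_j)-B(\Sigma^{-1}p_j)$. Then $n^{-1}\sum_j\ip u{p_j}Y_j=\int\ip up\,Y$ for
all $u$, which implies the required identity.

Let $\Sigma'$ and $B'$ omit the $j$th summand. By the Sherman--Morrison formula,
$\Sigma^{-1}p_j=c_j\Sigma'^{-1}p_j$ with $0<c_j\le1$. The omitted summand of $B$
contributes $O(d/n)$. Conditioning on $z_j$, Lemma \ref{conc} gives
$\|B'(p_j)\|\prec\sqrt{d/n}$. Conditioning on the other points, (H) gives
\[
\big\|B'\big((\Sigma'^{-1}-I)p_j\big)\big\|_F
\prec\|B'\|_F\,\|\Sigma'^{-1}-I\|\prec N^{-1/2}.\qedhere
\]
\end{proof}

We now build the obstruction. Take a polynomial $\psi$ with $\psi\ge\psi_0>0$ on
$\R$ and with integral one against the semicircle law. Let $b$ be the integral of
$t\psi(t)$, and put $\beta=b\,\omega E_\infty/2$. By normalizing $1+(2+t)^{2j}$ we
can make $b$ as close to $2$ as we like.

Set $Y^{(1)}(x)=\psi(X(x))$ where
\[
\|\psi(X(x))\|\le N^{1/10},\qquad |N^{-1}\tr\psi(X(x))-1|\le N^{-1/4},
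\]
and $Y^{(1)}(x)=I$ elsewhere. Apply Lemma \ref{diag} to $\psi^{20}$ and to $\psi$.
It shows that the exceptional set has measure $O(N^{-1/2})$. By H\"older's
inequality and (H), this set changes $N^{-1}\int\tr(\psi(X)\nabla^2g)$ by
$O(N^{-1/8}s(g))$. So \eqref{lin} and \eqref{fg} give, with new weights
$w_\mu=1+o(1)$,
\[
\frac1N\int\tr(Y^{(1)}\nabla^2g)=\beta\av(w_\mu\lambda_\mu)+r(g),\qquad
|r(g)|\le N^{-1/9}s(g),
\]
for all $g\in\cK$. The functional $r$ is linear. By \eqref{apriori},
\[
|r(g)|\le N^{-1/10}\Big(\av|\lambda_\mu|+\frac1N\int\|\nabla^2g\|_1\Big).
\]
The Hahn--Banach theorem therefore represents it as
$r(g)=\av(w'_\mu\lambda_\mu)-N^{-1}\int\tr(Y^{(2)}\nabla^2g)$, with
$|w'_\mu|\le N^{-1/10}$ and $Y^{(2)}$ symmetric, $\|Y^{(2)}(x)\|\le N^{-1/10}$. Put
$Y=Y^{(1)}+Y^{(2)}$ and absorb $w'$ into $w$. With probability tending to one we
have found $Y$ and $w_\mu=1+o(1)$ such that
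\begin{equation}\label{cert}
\begin{gathered}
\tfrac12\psi_0I\preceq Y(x)\preceq2N^{1/10}I,\qquad \tr Y(x)=(1+o(1))N,\\
\frac1N\int\tr(Y\nabla^2g)=\beta\av(w_\mu\lambda_\mu)
\qquad\text{for all }g\in\cK .
\end{gathered}
\end{equation}
The first line is uniform in $x$, and the second is exact. We arrive at the main
result.

\begin{theorem}
Fix $P\ge4$. Let the patterns be independent and uniform on $S$, with load
\eqref{load}, and let $\alpha_c=P/(5P-4)$.
\begin{itemize}
\item[(i)] If $\alpha<\alpha_c$, then with probability tending to one the
homogeneous Hamiltonian $-f$ of \eqref{rule} has a nondegenerate local minimum on
$S$ at every pattern. Both $\kappa(-f)$ and the supremum of $\kappa(h)$ over all
storing polynomials of degree at most $P$ converge in probability to
\begin{equation}\label{kappa}
P\sqrt{\frac{1-\alpha}\alpha}-2\sqrt{P(P-1)} .
\end{equation}
\item[(ii)] If $\alpha>\alpha_c$, then with probability tending to one every
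polynomial of degree at most $P$ that has a local minimum on $S$ at each pattern
is constant on $S$.
\end{itemize}
\end{theorem}

\begin{proof}
In (ii) we may discard patterns, so assume $\alpha<1$. Then $\alpha<\alpha_c$ is
equivalent to $\omega E_\infty<1$, and \eqref{kappa} equals
$P(1-\omega E_\infty)/\omega$. Thus \eqref{ach} and $s(f)\to\omega$ prove the
storage claim and the lower bounds in (i).

Suppose that $h$ has a local minimum at each pattern. On $S$, write $-h$ as a
constant plus $g\in\cK$. Put $H_\mu=\nabla^2g(\xi_\mu)$ and $L=\av|\lambda_\mu|$,
and let $\kappa_0\ge0$ be the numerator of \eqref{stab}. Then
\begin{equation}\label{second}
H_\mu\preceq(\lambda_\mu-\kappa_0)I\qquad\text{on }\xi_\mu^\perp .
\end{equation}
Since $\tr H_\mu=0$, this implies
\begin{equation}\label{trace}
\lambda_\mu\ge-\frac{|H_\mu\xi_\mu|}{N-1},\qquad
\|H_\mu\|_1\le2N|\lambda_\mu|+C|H_\mu\xi_\mu| .
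\end{equation}

Fix a large integer $K$. Discard fewer than $K$ patterns and split the rest into
$K$ equal batches. Call one batch new and the other patterns old. The old patterns
have load $\alpha(1-1/K)$. They supply \eqref{cert}, with a constant
$\beta<\omega E_\infty$ that can be made as close to $\omega E_\infty$ as we like.

Condition on the old patterns and apply Lemma \ref{cub} to $Y$ and the new ones. We
get matrices $Y_\mu\succeq0$ with $\|Y_\mu\|\le3N^{1/10}$ and
$\tr Y_\mu=(1+o(1))N$. They do not depend on $g$. Pair \eqref{second} with the
compression of $Y_\mu$ to $\xi_\mu^\perp$. This gives
\[
\begin{aligned}
\beta\av_{\rm old}(w_\mu\lambda_\mu)&=\frac1N\av_{\rm new}\tr(Y_\mu H_\mu)\\
&\le\av_{\rm new}\Big[(1+o(1))(\lambda_\mu-\kappa_0)+CN^{-9/10}|H_\mu\xi_\mu|\Big].
\end{aligned}
\]
Average over the $K$ choices of the new batch. By Lemma \ref{pair} and
\eqref{trace}, $\av|H_\mu\xi_\mu|\le\Lambda s(g)$ and
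$\av\lambda_\mu=L+O(\Lambda s(g)/N)$. So with probability tending to one,
simultaneously for all such $h$,
\begin{equation}\label{master}
(\beta-1-o(1))L+(1-o(1))\kappa_0\le\Lambda N^{-9/10}s(g).
\end{equation}

If $\alpha<\alpha_c$, then $\beta<1$. By \eqref{fg} and Cauchy--Schwarz,
$L\le(P/\omega+o(1))s(g)$. Hence
$\kappa(h)=\kappa_0/s(g)\le P(1-\beta)/\omega+o(1)$. Letting
$\beta\uparrow\omega E_\infty$ completes (i).

If $\alpha>\alpha_c$, choose $\beta>1$. Then \eqref{master} gives
$L\le\Lambda N^{-9/10}s(g)$, and \eqref{trace} gives
$\av\|H_\mu\|_F\le\Lambda N^{1/10}s(g)$. Apply the second assertion of Lemma
\ref{apr} to each entry of $\nabla^2g$, and use Minkowski's inequality:
\[
\frac1N\int\|\nabla^2g\|_1
\le\frac1{\sqrt N}\Big(\int\|\nabla^2g\|_F^2\Big)^{1/2}
\le\frac C{\sqrt N}\av\|H_\mu\|_F\le\Lambda N^{-2/5}s(g).
\]
Now \eqref{apriori} reads $s(g)\le\Lambda N^{-2/5}s(g)$. Hence $g=0$, and $h$ is
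constant on $S$.
\end{proof}

For the same patterns, the same threshold governs strict local minima in $\R^N$,
with no constraint on the spins. If $\alpha<\alpha_c$, the polynomial
\[
-f(x)+\tfrac P2|x|^2+P^2(|x|^2-1)^2
\]
has zero gradient at each $\xi_\mu$. Its Hessian there has the eigenvector
$\xi_\mu$, with a positive eigenvalue, and equals $\Hess_S(-f)$ on $\xi_\mu^\perp$.
If $\alpha>\alpha_c$, a polynomial of degree at most $P$ with local minima at all
the patterns is constant on $S$, so these minima are not strict. For example, a
quartic can have strict local minima at $(1+o(1))N^3/96$ random points of the
sphere, and no more. In this Euclidean form the range $P\ge4$ is complete:
restriction to a line shows that a cubic has at most one strict local minimum.

In the normalization of \eqref{stab}, the patterns stored by \eqref{rule} have
energy $-\sqrt{(1-\alpha)/\alpha}$ per spin. The memory fails exactly when this
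reaches the threshold energy $-E_\infty$ of the spin glass. As $P\to\infty$, after
$N\to\infty$, the capacity tends to one fifth of a real number per coupling.

The spherical case $P=3$ remains open. Formula \eqref{cap} would give $N^2/22$
patterns, but Lemmas \ref{flat}--\ref{diag} use $P\ge4$. We have also left aside
the case $\alpha=\alpha_c$, the size of the basins of attraction, and networks with
diluted couplings.

\end{document}
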